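# Symmetric Codes Without a Sharp Threshold Decode Like Gaussian Quotients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies optimal estimation of a *target*, meaning a homomorphic image of the codeword, such as one code bit or the logical class of a stabilizer code. The code is any abelian group code. The channel is finite, symmetric, nondegenerate, and has positive transition probabilities.

The main result describes the limiting posterior of a target of fixed size, along subsequences and outside a countable set of noise levels. The limit is the posterior of a model in which individual noise symbols and independent Gaussians are observed through a translation-invariant σ-field. If the symmetry group has growing orbits, only the Gaussians remain. The limit is then either uniform on a fixed subgroup or has an atomless law. When finitely many Gaussians suffice, it is a ratio of theta functions.

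Conversely, the theta law of every lattice, reduced modulo two, is approximated to any accuracy by binary LDPC codes with growing orbits, throughout a fixed interval of small crossover probabilities. For large targets whose nonzero values all have growing orbits, the threshold is always sharp.

**Index Terms:** all-or-nothing phenomena, group codes, MAP decoding, MMSE, sharp thresholds, stabilizer codes, theta functions.

## I. Introduction

Symmetry has become one of the main tools for analyzing optimal decoding. On the erasure channel its effect is well understood. Recovery of a bit is a monotone Boolean function of the noise. By the theorems of Kahn, Kalai and Linial [7] and Friedgut [8], a gradual transition must then be caused by a few influential coordinates. A large symmetry group rules those out, so the threshold is sharp, and the area theorem places it at capacity [2], [3].

On a noisy channel the posterior is real-valued, and those theorems do not apply. Reeves and Pfister [1] obtained the sharp threshold for Reed–Muller codes by adding a nesting property, which the later proofs [4]–[6] also use. They asked whether their methods bear on all-or-nothing transitions in other inference problems.

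The same gap appears in quantum error correction. Isoperimetry gives sharp block thresholds for classical codes [9], but it does not cover the estimation of a logical class [10]. Chubb and Flammia [11] point out that a regime of partial decodability is conceivable. Vijay and Lee [12] find one in $\mathbb Z_q$ toric codes, using simulations and a Gaussian spin-wave ansatz.

This paper asks what, apart from a few influential coordinates, can make a decoding transition gradual. The answer is a single mechanism: the receiver learns Gaussian statistics of the noise through a translation-invariant observation. We call this a *Gaussian quotient* (Definition 2). For the binary symmetric channel (BSC), Theorems 9 and 11 give the following.

**Theorem 1.** Consider binary linear codes $\mathcal C_n$ with nonzero linear functionals $\ell_n$. Assume that, under the coordinate permutations preserving both, the size of the smallest orbit tends to infinity. Let $P_n$ be the posterior probability of the true value of $\ell_n(X)$ on BSC$(p)$.

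(a) Every subsequence has a further subsequence along which, for all but countably many $p\in(0,\frac12)$, each limit law of $P_n$ comes from a Gaussian quotient. Such a law is a point mass at $1$, a point mass at $\frac12$, or atomless. If it is atomless and the quotient has finite rank, it is the law of
$$
\frac{\sum_{\gamma\in\Gamma_0}e^{-|\eta+\gamma|^2/2}}{\sum_{\gamma\in\Gamma}e^{-|\eta+\gamma|^2/2}},\qquad \eta\sim\mathcal N(0,I_r),\tag{1}
$$
for a lattice $\Gamma\subset\mathbb R^r$ and a sublattice $\Gamma_0$ of index two.

(b) Fix such a pair $\Gamma_0\subset\Gamma$, and fix $\delta>0$ and $S>1$. There are $p_0>0$ and LDPC codes satisfying the assumption with the following property. For every $s\in[1,S]$, each limit law of $P_n$ at $p=(1-e^{-2sp_0})/2$ is within Prokhorov distance $\delta$ of the law (1) for $s^{-1/2}\Gamma_0\subset s^{-1/2}\Gamma$.

Thus growing orbits, which force a sharp threshold on the erasure channel, do not force one on the BSC. Part (a) describes every way in which they can fail to do so.

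### A. Primary Contributions and Overview

The main result, Theorem 9, assumes no symmetry, nesting, distance or rate. As in [1], the conditional mean is viewed as a function of independent noise variables. At most noise levels it is nearly a low-degree polynomial. It is therefore nearly a function of a few noise symbols and a few Gaussian polynomials.

Decompositions of that kind are known; see Kane [13], De and Servedio [14], and Herry, Malicet and Poly [15], as well as [16], [17]. By themselves they place no restriction on the function of the Gaussians. The new step uses the group structure of the code. Differentiation with respect to any one of the Gaussians can be carried out, up to a vanishing error, by an operator that commutes with the addition of codewords. Hence a receiver that can compute the limiting posterior can compute all its translates.

The key steps are these.

- Lemmas 3 and 4 derive the consequences of translation invariance.
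- Lemma 5 replaces the posterior by a smooth estimate.
- Lemma 7 constructs the Gaussian coordinates.
- Lemma 8 constructs the derivatives that commute with the code.
- Theorem 9 proves the main result.
- Theorem 10 gives a quantitative sharp threshold for large targets.
- Theorem 11 realizes every lattice on the BSC.

The construction in Theorem 11 is modeled on the Coulomb phase of abelian gauge theories [18]. Its analysis adapts the unpredictable paths of [19], [20] to surfaces and uses the cluster counting of [10]. Theorem 10 takes a vote among weak decoders, an idea used in a different form in [4].

### B. Other Consequences

- Theorem 9 applies to the logical class of the toric code under bit-flip or depolarizing noise. Outside the exceptional noise levels, its limiting logical channel is a Gaussian quotient. In particular, it is never a nontrivial erasure channel or a nontrivial BSC.
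- Consider transitive classical codes in which the stabilizer of a coordinate has growing orbits on the others. By Theorem 1(a), the sharp-threshold step of [1] can fail on the BSC only through a nonconstant Gaussian quotient.
- Consider stabilizer codes with a growing nonabelian simple group of qubit symmetries. By Theorem 10, recovery of the logical class modulo its invariant subgroup has a sharp threshold under depolarizing noise.

### C. Open Problems

*Rank and rates.* We do not show that the limiting quotient has finite rank. In infinite rank we obtain the analytic structure of Lemma 3, but not a lattice. The proof uses compactness and gives no rate of convergence.

*Particular families.* We identify the obstruction but do not exclude it for any new classical family or for the qubit toric code. In particular, no new capacity theorem is claimed.

*Other channels.* Continuous outputs are not covered. The crossover probabilities in Theorem 11 are very small, and we do not know whether lattices occur at large ones.

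### D. Notation

We write $[N]=\{1,\dots,N\}$. The Euclidean norm of a vector or tensor is $|\cdot|$, and $\|\cdot\|$ is the $L^2$ norm. For a function $u$ of independent variables, $u^{=k}$ is its Efron–Stein component of degree $k$. The noise operator is $T_\rho u=\sum_k\rho^ku^{=k}$. The influence of coordinate $j$ is $\|u-\mathbb E_ju\|^2$, where $\mathbb E_j$ averages over that coordinate.

## II. Group Codes and Quotient Models

### A. Background

Let $A$ be a nontrivial finite abelian group and let $\Omega=\mathcal U\times A$ with $\mathcal U$ finite. The group $A$ acts on $\Omega$ by addition in the second entry. A law $\mu$ on $\Omega$ defines the channel $x\mapsto Z+x$ with $Z\sim\mu$. The first entry is side information, such as a reliability.

We assume that $\mu$ is *nondegenerate*: for each character $\theta$ of $A$, there is $u(\theta)\in\mathcal U$ with $\sum_a\mu(u(\theta),a)\theta(a)\ne0$. The channel at noise level $t\in(0,1)$ has noise law
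$$
\mu_t=(1-t)\mu+t\,\mathrm{Unif}(\Omega).
$$
A point mass $\mu$ gives the BSC family for $A=\mathbb F_2$ and the depolarizing family for $A=\mathbb F_2^2$.

A *code* is a subgroup $\mathcal C\le A^N$. A *target* is a surjective homomorphism $\ell:\mathcal C\to B$. Let $X$ be uniform on $\mathcal C$, let $Z\sim\mu_t^N$ be independent of it, and put $Y=Z+X$. Define
$$
\pi_t(y)(b)=\mathbb P[\ell(X)=b\mid Y=y].
$$
For $c\in\mathcal C$, Bayes' rule gives $\pi_t(y+c)(b)=\pi_t(y)(b-\ell(c))$. So $\pi_t(Z)$ is the posterior centered at the true value. We call it *the posterior*.

Two examples should be kept in mind. If $\mathcal C$ is a punctured code and $\ell$ returns the punctured symbol, then $\pi_t$ is the extrinsic posterior of [1]. If $\mathcal C$ is the group of Pauli errors with trivial syndrome and $\ell$ is the logical class, then $\pi_t$ describes optimal decoding of a stabilizer code.

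For a character $\chi$ of $B$, put $F_{\chi,t}=\sum_b\chi(b)\pi_t(\cdot)(b)$. This is the conditional mean of $\chi(\ell(X))$. The total minimum mean-squared error (MMSE) is
$$
M(t)=\sum_\chi\mathbb E\,|1-F_{\chi,t}(Z)|^2 .
$$
Each term is nondecreasing in $t$, because the channels are ordered by degradation.

### B. New Observations

**Definition 2.** Let $J$ and $I$ be countable sets, possibly finite or empty. Let $\beta$ be uniform on $B$, let $\zeta\sim\mu_t^J$, and let $\eta=(\eta_i)_{i\in I}$ be standard Gaussian, all independent.

A *quotient model* is a complete σ-field $\mathcal Y$ on $B\times\Omega^J\times\mathbb R^I$ that is invariant under all finitely supported translations from $B\times A^J\times\mathbb R^I$. Its posterior is
$$
\pi^{\mathcal Y}(\zeta,\eta)(b)=\mathbb P[\beta=b\mid\mathcal Y](0,\zeta,\eta).
$$
The model is a *Gaussian quotient* if $J$ is empty. A Gaussian quotient has *finite rank* if $\pi^{\mathcal Y}$ depends on finitely many linear functionals of $\eta$.

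The basic example is the observation of $(\beta,\eta)$ modulo a closed subgroup. In every quotient model, shifting the noise is the same as tilting the posterior.

**Lemma 3.** For each finitely supported $v\in\mathbb R^I$, almost surely
$$
\pi^{\mathcal Y}(\zeta,\eta+v)(b)=\frac{\mathbb E[\mathbf 1\{\beta=b\}e^{-v\cdot\eta}\mid\mathcal Y]}{\mathbb E[e^{-v\cdot\eta}\mid\mathcal Y]}(0,\zeta,\eta).\tag{2}
$$
In a Gaussian quotient, each polynomial equation in $\pi^{\mathcal Y}$ holds with probability $0$ or $1$. Consequently $\pi^{\mathcal Y}$ is either almost surely uniform on a fixed subgroup of $B$, or has an atomless law.

*Proof.* Translation by $v$ preserves $\mathcal Y$ and $\beta$. It carries the measure $e^{-v\cdot\eta-|v|^2/2}\,d\mathbb P$ to $\mathbb P$. So the left side of (2) is the conditional probability under the tilted measure, and Bayes' rule gives (2).

Use a regular conditional distribution on the right side of (2). Along each coordinate direction, that side is then almost surely a ratio of entire functions of $v$, with a positive denominator on the real line. By Fubini's theorem, $\pi^{\mathcal Y}$ agrees almost everywhere with an analytic function on almost every line in that direction. A polynomial equation holds on a null or conull subset of such a line. Its indicator therefore depends on no single $\eta_i$, and Kolmogorov's zero-one law applies.

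In particular, a law with an atom is a point mass. In that case each Fourier coefficient $F_\chi$ of $\pi^{\mathcal Y}$ is constant. Since $\mathbb E[\chi(\beta)\mid\mathcal Y]=\chi(\beta)F_\chi$, orthogonality gives $\mathbb E\overline{F_\chi}=\mathbb E|F_\chi|^2$. Hence $F_\chi\in\{0,1\}$. The posterior is idempotent under convolution, so it is uniform on a subgroup. ∎

The posterior does not change if $\mathcal Y$ is replaced by the smaller σ-field generated by all translates of the variables $\mathbb P[\beta=b\mid\mathcal Y]$. We call this the *minimal* model.

**Lemma 4.** For a Gaussian quotient of finite rank, there are $r\ge0$ and a discrete subgroup $H\le B\times\mathbb R^r$ such that, in suitable orthonormal coordinates,
$$
\pi^{\mathcal Y}(\eta)(b)\ \propto\sum_{\gamma:\,(b,\gamma)\in H}e^{-|\eta+\gamma|^2/2}.\tag{3}
$$

*Proof.* The minimal model is a translation-invariant σ-field on some $B\times\mathbb R^{r'}$. We use the standard description of such σ-fields.

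Convolve the bounded $\mathcal Y$-measurable functions with continuous compactly supported kernels. The resulting functions are continuous, generate $\mathcal Y$, and form a family closed under translation. Let $H$ be the closed group of their common periods. If no member of the family separates two points, then those points differ by an element of $H$. Countably many members therefore separate the points of $(B\times\mathbb R^{r'})/H$. So $\mathcal Y$ is generated by the quotient map.

The identity component of $H$ is a linear subspace, and the Gaussian coordinates along it are unobserved. Passing to its orthogonal complement makes $H$ discrete. Conditioning on a coset of $H$ gives (3). ∎

## III. Preliminary Results

### A. Equivariant Estimates

Call $G:\Omega^N\to\mathbb C$ *$\chi$-equivariant* if $G(y+c)=\chi(\ell(c))G(y)$ for all $c\in\mathcal C$. For such a function,
$$
G(Y)=\chi(\ell(X))\,G(Z).\tag{4}
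$$

Fix $t<t'$ and put $\epsilon=(t'-t)/(1-t)$. Let $K_\epsilon$ be the averaging operator that replaces each coordinate, independently with probability $\epsilon$, by a uniform symbol. This replacement turns noise of level $t$ into noise of level $t'$, and it commutes with the action of $A^N$.

Write $\mathrm{Unif}(\Omega)=|\Omega|^{-1}\mu_t+(1-|\Omega|^{-1})\mu'$, where $\mu'$ is a probability law. A one-coordinate calculation then gives
$$
K_\epsilon=T_\rho K',\qquad \rho=1-\epsilon/|\Omega|,\tag{5}
$$
where $T_\rho$ refers to $\mu_t^N$ and $K'$ is a Markov operator.

**Lemma 5.** The function $G=K_\epsilon F_{\chi,t'}$ is $\chi$-equivariant. With norms taken under $\mu_t^N$,
$$
\sum_k\rho^{-2k}\|G^{=k}\|^2\le1,\qquad \|F_{\chi,t}-G\|^2\le M(t')-M(t).
$$

*Proof.* Equivariance is preserved by $K_\epsilon$. The first bound follows from (5) and $|F_{\chi,t'}|\le1$. By (4) and the orthogonality principle,
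$$
\|1-G\|^2=\|1-F_{\chi,t}\|^2+\|F_{\chi,t}-G\|^2 .
$$
By Jensen's inequality, the left side is at most the $\chi$ term of $M(t')$. ∎

### B. Polynomials with Small Influences

Fix $t$. Let $1,\phi_1,\dots,\phi_d$ be a real orthonormal basis of $L^2(\mu_t)$. Tensor indices are pairs $(j,e)\in[N]\times[d]$, and $j$ is called the coordinate of the index. For a real tensor $T$ of order $k$, put
$$
\mathsf I(T)=\sum T_{(j_1,e_1),\dots,(j_k,e_k)}\,\phi_{e_1}(Z_{j_1})\cdots\phi_{e_k}(Z_{j_k}),
$$
where the sum is over tuples with distinct coordinates.

Call $T$ *admissible* if it is symmetric and vanishes whenever two coordinates coincide. We have $\|\mathsf I(T)\|^2\le k!\,|T|^2$, with equality for admissible $T$. Every real homogeneous function of degree $k$ has a unique admissible kernel.

Let $T_j$ be the slice whose first index has coordinate $j$, and let $\tau(T)=\max_j|T_j|$. The influence of $j$ on $\mathsf I(T)$ is $k\,k!\,|T_j|^2$. We write $T\otimes_rS$ for contraction over $r$ pairs of indices.

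**Lemma 6.** Let $T,S$ be admissible of orders $k,l$. With a constant $C$ independent of $N$,
$$
\Big\|\mathsf I(T)\mathsf I(S)-\sum_{r}r!\binom kr\binom lr\mathsf I(T\otimes_rS)\Big\|\le C\tau(T)|S|.\tag{6}
$$
The part of $T\otimes S$ on which two coordinates coincide also has norm at most $C\tau(T)|S|$.

*Proof.* Expand the product. At each shared coordinate use $\phi_e\phi_{e'}=\delta_{ee'}+\sum_{f\ge1}c_{ee'f}\phi_f$. Taking $\delta_{ee'}$ at every shared coordinate gives the sum in (6).

Each remaining term has a kernel $U$ in which some shared coordinate $j$ is not summed out. The Cauchy–Schwarz inequality in the summed indices gives
$$
|U|^2\le C\sum_j|T_j|^2|S_j|^2\le C\tau(T)^2|S|^2.\tag{7}
$$
The last assertion follows from the same bound. ∎

### C. Gaussian Coordinates

Now consider a sequence of lengths $N_n$, and take all limits along a fixed nonprincipal ultrafilter. Write $u_n\approx u_n'$ if $\|u_n-u_n'\|\to0$. Let $\mathcal H_k$ be the space of norm-bounded sequences of homogeneous degree-$k$ functions, modulo $\approx$. With the limiting inner product, it is a Hilbert space. Put $\mathcal H=\bigoplus_k\mathcal H_k$. We work with real functions and extend the results by complex linearity.

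A sequence is *tame* if $\sup_n\sum_k(1+k)^a\|u_n^{=k}\|^2<\infty$ for every $a$. Tame sequences define elements of $\mathcal H$. A *local coordinate* is a sequence $j_n\in[N_n]$, with two sequences identified if they agree along the ultrafilter.

An element $\mathsf I(T)\in\mathcal H_k$ with $k\ge1$ is *diffuse* if $\tau(T)\to0$. For diffuse elements, define the Wick product
$$
\mathsf I(T)\diamond\mathsf I(S)=\mathsf I(T\otimes S).
$$
This product is commutative, associative and continuous in each degree, and its values are diffuse. A diffuse element is *primitive* if it is orthogonal to every Wick product of two diffuse elements.

Choose an orthonormal basis of the primitive elements in each degree, and let $(h_i)$ be the union of these bases. For $h=\mathsf I(T)$ of degree $k$ and admissible $S$ of order $l$, define
$$
a_h\mathsf I(S)=\frac{l!}{(l-k)!}\,\mathsf I(T\otimes_kS),
$$
with $a_h\mathsf I(S)=0$ when $l<k$. This operator is the adjoint of $u\mapsto h\diamond u$. Its norm on degree $l$ is at most $l^{k/2}|T|$.

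**Lemma 7.** The variables $Z_{j_n}$ and $h_{i,n}(Z)$ converge in finite-dimensional distributions to independent variables $\zeta_j\sim\mu_t$ and $\eta_i\sim\mathcal N(0,1)$. Substituting these limits into polynomials defines a unitary map $\Theta:\mathcal H\to L^2(\zeta,\eta)$. For tame $u$,
$$
\Theta(a_{h_i}u)=\partial_{\eta_i}\Theta u.\tag{8}
$$

*Proof.* Let $h=\mathsf I(T)$ be primitive of degree $k$, and let $0<r<k$. View $T$ as a matrix with $r$ row indices and $k-r$ column indices, and let $\sigma$ be its operator norm. We claim that $\sigma\to0$.

Suppose not, and let $U,U'$ be unit singular vectors for $\sigma$. Since $U=\sigma^{-1}T\otimes_{k-r}U'$, the tensor $U$ is admissible and $\tau(U)\le\tau(T)/\sigma\to0$. The same holds for $U'$. But $\langle h,\mathsf I(U)\diamond\mathsf I(U')\rangle=k!\,\sigma$, contradicting primitivity.

Thus all terms of (6) with $0<r<k$ vanish in the limit. For homogeneous $u$, this gives
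$$
hu\approx h\diamond u+a_hu.\tag{9}
$$

Next, let $u,u'$ be diffuse. By Lemma 6, the kernel of $u\diamond u'$ is, up to a vanishing error, the symmetrized tensor product of their kernels. When $T$ is contracted with it, a term that takes indices from both factors is bounded by a constant times one of the operator norms just considered. The other terms give
$$
a_h(u\diamond u')\approx(a_hu)\diamond u'+u\diamond(a_hu').\tag{10}
$$
We also have $a_{h_i}h_{i'}\approx\delta_{ii'}$. For equal degrees this is orthonormality. If $h_{i'}$ has the larger degree, apply the operator norm claim to $h_{i'}$.

Write $h^{\diamond\alpha}$ for the Wick monomial with multi-index $\alpha$. By (10) and (9),
$$
a_{h_i}h^{\diamond\alpha}\approx\alpha_ih^{\diamond(\alpha-e_i)},\qquad h_ih^{\diamond\alpha}\approx h^{\diamond(\alpha+e_i)}+\alpha_ih^{\diamond(\alpha-e_i)}.\tag{11}
$$
The second relation is the Hermite recurrence, so $h^{\diamond\alpha}\approx\prod_i\mathrm{He}_{\alpha_i}(h_i)$. These products have limiting mean zero for $\alpha\ne0$. Hence the $h_i$ have the limiting moments of independent standard Gaussians.

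Removing finitely many local coordinates from a diffuse element changes it by a vanishing amount. This gives independence from the $\zeta_j$. Therefore the products
$$
\prod_{j}\phi_{e_j}(Z_j)\prod_i\mathrm{He}_{\alpha_i}(h_i),\tag{12}
$$
over finitely many distinct local coordinates and primitives, have the same limiting inner products as their counterparts in $L^2(\zeta,\eta)$.

We show by induction on $k$ that these products span $\mathcal H_k$. Every diffuse element is a primitive plus a limit of sums of Wick products of lower degrees. So the Wick monomials span the diffuse elements.

Suppose that $u\in\mathcal H_k$ is nonzero and orthogonal to all products (12). Then $u$ is not diffuse. Hence, for some local coordinate $j$ and some $e$, the element $u'=\mathbb E_j[\phi_e(Z_j)u]\in\mathcal H_{k-1}$ is nonzero. By induction, $u'$ lies in the closed span of the products (12) that omit $j$. So $\phi_e(Z_j)u'$ lies in the closed span of all the products. Its inner product with $u$ is $\|u'\|^2>0$, a contradiction.

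Finally, (8) holds for the products (12) by (11). It extends to tame sequences by truncation in degree. ∎

The index sets in Lemma 7 may be uncountable, but each element of $\mathcal H$ involves only countably many indices. By polynomial approximation, any finitely many tame sequences converge in law to their images under $\Theta$, jointly with the local coordinates and primitives.

### D. Derivatives That Commute with the Code

The operator $a_h$ does not preserve equivariance. The next lemma replaces it by an operator that does. This is the only use of nondegeneracy.

**Lemma 8.** For each admissible $T$ of order $k$, there is an operator $\mathcal D_T$ that commutes with the action of $A^N$ and satisfies
$$
\|(\mathcal D_T-a_{\mathsf I(T)})u\|\le C_k\,l^k\,\tau(T)\,\|u\|
$$
for every homogeneous $u$ of degree $l$. It does not increase degree, and it lowers degree by at most $k$.

*Proof.* We first work in one coordinate. The functions $\mathbf 1_u\theta$, for $u\in\mathcal U$ and characters $\theta$ of $A$, form a basis. For $e\in[d]$ and nontrivial $\theta$, define
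$$
D_e\mathbf 1_u=\mathbb E[\phi_e\mathbf 1_u],\qquad 
D_e(\mathbf 1_u\theta)=\frac{\mathbb E[\phi_e\mathbf 1_u\theta]}{\mathbb E[\mathbf 1_{u(\theta)}\theta]}\,\mathbf 1_{u(\theta)}\theta .
$$
The denominator is nonzero by nondegeneracy. The operator $D_e$ preserves each character, so it commutes with $A$. It satisfies $D_e1=0$ and $\mathbb E D_eg=\mathbb E\phi_eg$. Therefore
$$
D_e\phi_{e'}=\delta_{ee'}+\sum_{f\ge1}c'_{ee'f}\phi_f.\tag{13}
$$

Let $D_e^{(j)}$ act on coordinate $j$, and put
$$
\mathcal D_T=\sum T_{(j_1,e_1),\dots,(j_k,e_k)}D_{e_1}^{(j_1)}\cdots D_{e_k}^{(j_k)}.
$$
Apply this to $u=\mathsf I(S)$. A monomial survives only if it contains all of $j_1,\dots,j_k$. Taking $\delta_{ee'}$ in (13) at all $k$ coordinates gives $a_{\mathsf I(T)}u$.

Each of the other $2^k-1$ choices gives $\frac{l!}{(l-k)!}\mathsf I(U)$. Here $U$ has order at most $l$ and retains a coordinate shared by $T$ and $S$. So (7) applies, with a constant depending only on $k$ and $\mu_t$. This gives $\|\mathsf I(U)\|\le C_k\sqrt{l!}\,\tau(T)|S|=C_k\tau(T)\|u\|$. ∎

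## IV. Proof of Main Result

### A. Targets of Fixed Size

Consider any sequence of codes and targets over fixed groups $A$ and $B$. By Helly's theorem, we may pass to a subsequence along which $M_n(t)$ converges for every $t$. A continuity point of the limit is called *regular*. All but countably many $t\in(0,1)$ are regular.

**Theorem 9.** Let $\mu$ be nondegenerate and let $t$ be regular. Every subsequence has a further subsequence for which there exist

- coordinates $j_n$, indexed by a countable set $J$;
- homogeneous polynomials $h_{i,n}$, indexed by a countable set $I$, each of fixed degree and vanishing maximum influence;
- a quotient model $\mathcal Y$ on $B\times\Omega^J\times\mathbb R^I$,

such that
$$
\big(\pi_{t,n}(Z),(Z_{j_n}),(h_{i,n}(Z))\big)\ \Longrightarrow\ \big(\pi^{\mathcal Y}(\zeta,\eta),\zeta,\eta\big).
$$
The model can be taken to be a Gaussian quotient in either of the following cases:

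1. the maximum influence of a coordinate on $\pi_{t,n}$ tends to zero;
2. the smallest orbit of the coordinate permutations preserving $(\mathcal C_n,\ell_n)$ has size tending to infinity.

*Proof.* Choose an ultrafilter containing the given subsequence.

**Step 1: The posterior has a limit.** For rational $t'>t$, let $G_{\chi,t'}$ be the sequence from Lemma 5. It is tame and equivariant. Put $\Phi_{\chi,t'}=\Theta G_{\chi,t'}$. Regularity gives
$$
\lim_{t'\downarrow t}\lim_n\|F_{\chi,t}-G_{\chi,t'}\|=0.\tag{14}
$$
Thus $\Phi_{\chi,t'}$ converges in $L^2$ to some $\Phi_\chi$ as $t'\downarrow t$. Moreover, $F_{\chi,t}(Z)$ converges in law to $\Phi_\chi$, jointly with any finite collection of tame sequences. Let $J$ and $I$ be the countable sets of indices on which the functions $\Phi_{\chi,t'}$ depend.

**Step 2: Equivariant limits can be translated.** Let $\mathcal E_\chi$ be the $L^2$ closure of the images under $\Theta$ of tame $\chi$-equivariant sequences.

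Let $u$ be such a sequence, and let $T$ be the kernel of $h_i$. By Lemma 8, the sequence $\mathcal D_Tu$ is tame and exactly $\chi$-equivariant, and $\mathcal D_Tu\approx a_{h_i}u$. By (8), its image is $\partial_{\eta_i}\Theta u$. Iterating shows that every $\eta$-derivative of $\Phi_{\chi,t'}$ lies in $\mathcal E_\chi$.

The Hermite degree of a product (12) is at most its Efron–Stein degree. So, for a finitely supported unit vector $v$, Lemma 5 gives
$$
\|\partial_v^r\Phi_{\chi,t'}\|^2\le r!\sum_{l\ge r}\binom lr\rho^{2l}\le\frac{r!}{(1-\rho^2)^{r+1}}.
$$
Hence $\sum_r s^r\partial_v^r\Phi_{\chi,t'}/r!$ converges in $L^2$ for every real $s$. Its sum is $\Phi_{\chi,t'}(\zeta,\eta+sv)$. Indeed, this holds for finite Hermite truncations, the same bound controls the truncation error, and translation preserves convergence in probability. So this translate lies in $\mathcal E_\chi$.

Shifting finitely many local coordinates by elements of $A$ is a bounded operation. It preserves tameness, and it preserves equivariance because $A$ is abelian. We conclude that
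$$
\Phi_{\chi,t'}(\zeta+a,\eta+v)\in\mathcal E_\chi\tag{15}
$$
for all finitely supported $a$ and $v$.

**Step 3: The limit is the posterior of a quotient.** Let $\mathcal Y$ be generated by the variables $\chi(\beta)\Phi_\chi(\zeta+a,\eta+v)$, over all $\chi$ and all finitely supported $a,v$. This σ-field is translation invariant.

Let $u_1,\dots,u_q$ be tame and equivariant for characters $\chi_1,\dots,\chi_q$, and let $\Psi$ be bounded and continuous. For every $n$,
$$
\mathbb E\big[\big(\chi(\ell(X))-F_{\chi,t}(Y)\big)\,\Psi(u_1(Y),\dots,u_q(Y))\big]=0.
$$
The variable $\ell(X)$ is uniform and independent of $Z$. Apply (4) and pass to the limit to get
$$
\mathbb E\big[\chi(\beta)(1-\Phi_\chi)\,\Psi\big(\chi_1(\beta)\Theta u_1,\dots,\chi_q(\beta)\Theta u_q\big)\big]=0.
$$
This identity persists when the arguments of $\Psi$ are replaced by limits in probability. By (15), followed by $t'\downarrow t$, it holds when they are any generators of $\mathcal Y$. Since $\chi(\beta)\Phi_\chi$ is itself a generator,
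$$
\mathbb E[\chi(\beta)\mid\mathcal Y]=\chi(\beta)\Phi_\chi .
$$
Fourier inversion on $B$ identifies the limiting posterior as $\pi^{\mathcal Y}$.

**Step 4: Removing the local coordinates.** In case 1, every coefficient of $\Phi_\chi$ that involves a local coordinate vanishes. So $\mathcal Y$ does not involve $\zeta$, and we may take $J$ empty.

In case 2, the function $G_{\chi,t'}$ is invariant under the permutations. Its total influence is at most $\max_kk\rho^{2k}$. Influences are equal within an orbit, so their maximum tends to zero. By (14), case 1 applies.

The conclusion consists of countably many limits in metrizable spaces. It therefore holds along an ordinary subsequence. ∎

Theorem 1(a) follows from Theorem 9 and Lemmas 3 and 4. When $B=\mathbb F_2$ and (3) is nonconstant, the group $H$ is the graph of a nonzero homomorphism from a lattice to $\mathbb F_2$. Restricting to the span of that lattice gives (1).

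### B. Large Targets

The obstruction disappears when the symmetries also move the wrong values of the target. Here $B$ may have any size. Let $P(t)$ be the optimal probability of recovering $\ell(X)$.

**Theorem 10.** Suppose a group of coordinate permutations preserves $\mathcal C$ and $\ker\ell$, and that every nonzero element of $B$ has an orbit of size at least $D$. For each $\delta>0$ there is $c=c(\delta,|\Omega|)>0$ such that, for $\delta\le s<t<1$,
$$
P(t)\ge\delta\quad\Longrightarrow\quad P(s)\ge1-\frac2\delta D^{-c(t-s)^2}.
$$

*Proof.* Use the MAP rule at level $t$ with uniform tie breaking. Let $g_b(z)$ be the probability that its error is $b$ when the noise is $z$. By symmetry, the mean of $g_b$ at level $t$ is at most $1/D$ for $b\ne0$.

At level $s$, the receiver can compute the law of this rule's output after degrading $Y$ to level $t$. Let it return the most likely output. The error $b$ receives weight $w_b=K_\epsilon g_b$, where $\epsilon=(t-s)/(1-s)$. By (5), with $\alpha=\epsilon/|\Omega|$, we have $w_b=T_{1-\alpha}\tilde g_b$. Here $0\le\tilde g_b\le1$, and the mean of $\tilde g_b$ at level $s$ equals the mean of $g_b$ at level $t$.

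Reverse hypercontractivity [21] states that $\|T_\rho g\|_q\ge\|g\|_p$ for $g\ge0$, $q<p<1$ and $\rho\le(1-p)/(1-q)$. Taking $p=-q=\alpha/2$ gives
$$
\mathbb E w_0^{-\alpha/2}\le\big(\mathbb E\tilde g_0^{\alpha/2}\big)^{-1}\le1/\delta .
$$

All atoms of $\mu_s$ are at least $\delta/|\Omega|$. Hypercontractivity [22] therefore gives $\|T_{1-\alpha}g\|_2\le\|g\|_{2-c_1\alpha}$ for some $c_1=c_1(\delta,|\Omega|)\in(0,1]$. Hence
$$
\sum_{b\ne0}\mathbb E w_b^2\le\sum_{b\ne0}(\mathbb E\tilde g_b)^{1+c_1\alpha/2}\le D^{-c_1\alpha/2}.
$$

An error requires $w_0\le\vartheta$ or $\max_{b\ne0}w_b\ge\vartheta$. Its probability is at most $\vartheta^{\alpha/2}/\delta+D^{-c_1\alpha/2}/\vartheta^2$. Take $\vartheta=D^{-c_1\alpha/8}$. ∎

For example, let the symmetry group $\mathcal G$ be nonabelian and simple, and let $B^{\mathcal G}$ be the subgroup of invariant classes. A fixed point of $B/B^{\mathcal G}$ defines a homomorphism $g\mapsto gb-b$ into an abelian group. This homomorphism must be trivial, so the fixed point is zero. Every other orbit is faithful, so its size $D$ satisfies $D!\ge|\mathcal G|$. Thus the target $B/B^{\mathcal G}$ has a sharp threshold as $|\mathcal G|\to\infty$.

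## V. Every Lattice Occurs on the BSC

Let $\mathsf g_\Sigma$ be the density of $\mathcal N(0,\Sigma)$ on $\mathbb R^r$. Let $\Pi_\Sigma$ be the law of the random probability vector on $\mathbb F_2^r$ given by
$$
b\ \mapsto\ \frac{\sum_{\gamma\equiv b\ (\mathrm{mod}\ 2)}\mathsf g_\Sigma(\eta+\gamma)}{\sum_{\gamma\in\mathbb Z^r}\mathsf g_\Sigma(\eta+\gamma)},\qquad\eta\sim\mathcal N(0,\Sigma).
$$

**Theorem 11.** Fix a positive definite $\Sigma$, and fix $\delta>0$ and $S>1$. There are $p_0>0$ and a sequence of binary codes with targets in $\mathbb F_2^r$ such that:

1. the lengths $N$ tend to infinity, and the parity-check matrices have bounded row and column weights;
2. every orbit of the permutations preserving the code and target has size at least a fixed multiple of $N$;
3. for each $s\in[1,S]$, every limit law of the posterior on BSC$((1-e^{-2sp_0})/2)$ is within Prokhorov distance $\delta$ of $\Pi_{s\Sigma}$.

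For Theorem 1(b), take $\Sigma$ to be the inverse Gram matrix of a basis of $\Gamma$. Then compose the target with the functional that defines $\Gamma_0$.

### A. The Construction

Binary parity checks can count sparse errors if the errors are spread over many checks. We use this to imitate a code over the integers.

By continuity, we may assume that $\Sigma$ is rational. Write $\Sigma=\sum_{v\in V}w_vvv^{\mathsf T}$. Here $V=-V$ is a finite subset of $\mathbb Z^r\setminus\{0\}$ containing the unit vectors, and $w_v=w_{-v}>0$ is rational. Such a representation follows from a rational $LDL^{\mathsf T}$ factorization of $\Sigma-\epsilon I$ for small rational $\epsilon$.

Let $\lambda$ and $\Delta$ be large integers, let $m$ be a power of two, and put $L=\lambda m^3$. The sequence of codes is indexed by $m$. Consider the cubical torus
$$
\mathbb T=(\mathbb Z/L)^2\times(\mathbb Z/m)^6 .
$$
The first factor is the *base*. A square face is *horizontal* if it lies in the two base directions. Parallel faces are given the same orientation.

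A *port* is a directed edge together with a layer $i\in[r]$. A *cell* is a list of ports, of one of two types.

- For a face $f$ and $v\in V$, the cell $(f,v)$ contains, in each layer $i$, $|v_i|$ copies of the four directed edges around $f$. Their direction follows the sign of $v_i$. This cell has weight $w_v$.
- For each edge and layer, an *edge cell* contains both directions of the edge. It has weight $1$.

Give a cell $\sigma$ of weight $w_\sigma$ exactly $Qw_\sigma$ code coordinates. Each coordinate carries a labeling of the cell's list by elements of $[\Delta]$. Choose the integer $Q$, independently of $m$, so that all labelings can be used equally often. There is one parity check for each port and label. A coordinate enters that check once for each occurrence of the port with that label.

The target is the sum modulo two of $v$ over the nonzero coordinates whose cell $(f,v)$ is horizontal and lies above a fixed base square.

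Adding the checks on both directions of an edge shows that a codeword defines a mod-two 2-cycle in each layer. The projection of this cycle to the base is constant. So the target does not depend on the chosen square, and all translations of $\mathbb T$ preserve it. A flat horizontal plane in one layer, together with its edge cells and with all labels equal, is a codeword. So the target is surjective. This proves assertions 1 and 2.

Set $p_0=\lambda^2/Q$. Generate the noise by giving each coordinate a Poisson$(sp_0)$ number of *hits* and flipping it if that number is odd. The numbers $n_\sigma$ of hits in the cells are then independent Poisson variables with means $\bar n_\sigma=s\lambda^2w_\sigma$. All labels on all hits are independent and uniform.

Let $c=c(n)$ list the total number of occurrences of each port among the hits. Given $n$, the law of the syndrome depends only on $c$. Define the $\mathbb Z^r$-valued 2-chain $\nu$ and its average flux $h$ by
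$$
\nu_f=\sum_vn_{(f,v)}v,\qquad h=\frac1{L^2}\sum_{f\ \mathrm{horizontal}}\nu_f .
$$
Let $\nu_\circ$ be the sum of $\nu_f$ over the horizontal faces above the fixed square. Estimating the target is equivalent to estimating $\nu_\circ$ modulo two from the syndrome.

The counts $c$ determine $\partial\nu$. They therefore determine the base projection of $\nu$ up to an additive constant, and so they determine $\theta=h-\nu_\circ$. The covariance of $h$ is $s\lambda^2m^6\Sigma/L^2=s\Sigma$. By the central limit theorem, $h\Rightarrow\mathcal N(0,s\Sigma)$.

### B. What the Receiver Learns

In the next two lemmas, "small" means tending to zero in probability as $m\to\infty$ and then $\lambda\to\infty$, uniformly in $s\in[1,S]$. The integer $\Delta$ is taken sufficiently large in terms of $\lambda$. The proofs are in Section VI.

**Lemma 12.** There is a function $\hat\theta$ of the syndrome such that $\hat\theta-\theta$ is small in $\mathbb R^r/2\mathbb Z^r$.

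**Lemma 13.** The conditional law of $h$ given $c$ has small total variation distance from the law proportional to $\mathsf g_{s\Sigma}$ on $\theta+\mathbb Z^r$.

*Proof of Theorem 11.* Put
$$
q_b(\theta)=\frac{\sum_{\gamma\equiv b}\mathsf g_{s\Sigma}(\theta+\gamma)}{\sum_\gamma\mathsf g_{s\Sigma}(\theta+\gamma)}.
$$
This function is continuous on $\mathbb R^r/2\mathbb Z^r$. By the two lemmas, $\mathbb P[\nu_\circ\equiv b\mid c]$ differs from $q_b(\hat\theta)$ by a small amount.

The syndrome is conditionally independent of $\nu_\circ$ given $c$. So the same approximation holds when we condition on the syndrome instead. The posterior, centered at the true value, is therefore close to $b\mapsto q_{\nu_\circ+b}(\theta)=q_b(h)$. The law of this vector tends to $\Pi_{s\Sigma}$. Fixing $\lambda$ and $\Delta$ large enough proves assertion 3. ∎

## VI. Proofs

Constants $C$ in this section do not depend on $m$, $\lambda$ or $\Delta$.

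### A. Proof of Lemma 12

We treat each layer separately. At a directed edge $e$, the number of violated checks is $c_e-2y_e$ for an integer $y_e\ge0$. We have $y_e\le c_e$, and $y_e=0$ unless a label repeats. Hence $\mathbb Ee^{ay_e}\to1$ as $\Delta\to\infty$, for every fixed $a$ and $\lambda$.

Form the integer 1-chain $y=\sum_ey_e\,e$, where reversing an edge changes its sign. The receiver knows $\partial\nu-2y$, and therefore knows $\partial y$. Give the edges rationally independent weights in $[1,2]$. Let $\hat y$ be the integer chain of least weighted $\ell^1$ norm with $\partial\hat y=\partial y$. It is unique: two minimizers have entries of the same absolute values, and if their signs differ, their average is a cheaper integer chain.

Let $K$ be a connected component of any edge set containing the supports of $y$ and $\hat y$. Then $\hat y|_K$ is the unique cheapest chain on $K$ with boundary $\partial(y|_K)$. In particular,
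$$
|\hat y|_K|_1\le2\,|y|_K|_1.\tag{16}
$$

The entries of $y$ have a dependency graph of bounded degree. By Hölder's inequality, for any fixed $a$ we can take $\Delta$ large enough that
$$
\mathbb E\exp\big(2a\,|y|_K|_1\big)\le2^{|K|}\quad\text{for every edge set }K.\tag{17}
$$
At most $C^k$ connected sets of $k$ edges contain a given edge. Take $a$ to be a large constant. By (16) and (17), every component of $\operatorname{supp}y\cup\operatorname{supp}\hat y$ has fewer than $L$ edges, with probability tending to one.

On a component $K$ with fewer than $L$ edges, the base projection of the cycle $(y-\hat y)|_K$ lifts to $\mathbb Z^2$. There it bounds a unique finitely supported integer 2-chain. The signed area of that chain is at most $9|y|_K|_1^2$ in absolute value. Let $\xi$ be the sum of these 2-chains on the base, ignoring any larger components. Let $\mathcal A$ be its total signed area. Reversing all directed edges preserves the noise law and negates $\mathcal A$, so $\mathbb E\mathcal A=0$.

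Resample the hits in one cell, obtaining $y'$, $\hat y'$ and $\mathcal A'$. In the union of the four supports and the cell's edges, let $K$ be the component containing the cell. By uniqueness, nothing changes on the other components. Put $W=|y|_K|_1+|y'|_K|_1$. Then
$$
|K|\le4+3W,\qquad|\mathcal A-\mathcal A'|\le9W^2.
$$
A union bound over $K$, using (17) and the Cauchy–Schwarz inequality, gives $\mathbb P[W=k]\le C^{k+1}e^{-ak}$. Thus $\mathbb EW^4\le C$. There are $O(L^2m^6)$ cells, so the Efron–Stein inequality gives
$$
\mathbb E(\mathcal A/L^2)^2\le Cm^6/L^2=C/\lambda^2 .
$$

Let $\bar\nu$ be the base projection of $\nu$. When no component is large, the known chain $\partial\nu-2y+2\hat y$ projects to $\partial(\bar\nu-2\xi)$. So the receiver can compute the average of $\bar\nu-2\xi$ minus its value at the fixed square. Modulo two, this number equals $\theta-2\mathcal A/L^2$. ∎

### B. A Random Surface

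For Lemma 13, we change the flux by adding a surface whose position is hard to detect.

Let $\mathsf b(w)=\max\{0,\min\{1,3-|w|_\infty\}\}$. On the continuous base torus, define
$$
\psi(w)=\sum_{j=0}^{\log_2m}\ \sum_{z\in4^j\mathbb Z^2/L\mathbb Z^2}2^j\,U_{j,z}\,\mathsf b\big((w-z)/4^j\big),
$$
where the $U_{j,z}$ are independent and uniform on $[-\frac12,\frac12]^6$. The function $\psi$ is $C$-Lipschitz and has range of dependence $Cm^2$. It has a bounded number of linear pieces in each unit square. Its graph modulo $m$ is a closed oriented surface in the continuous torus.

Let $x_f$ be the signed intersection number of this surface with the dual cell of the face $f$. Almost surely, $x$ is an integer 2-cycle with bounded entries, supported within distance $C$ of the surface. Its horizontal entries above each base square sum to one.

Near any base point, one top-level bump equals $1$. That bump shifts the surface by a uniform element of $(\mathbb R/m\mathbb Z)^6$. Averaging over this shift turns $x_f$ into $m^{-6}$ times an integral of a Jacobian minor. The minor is $1$ for a horizontal face. For other faces it is a derivative of one component of $\psi$, or the Jacobian of two distinct components. The components are independent and centered, so
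$$
\mathbb Ex_f=m^{-6}\,\mathbf 1\{f\text{ is horizontal}\}.\tag{18}
$$

Let $\tilde\psi$ be an independent copy. Call an integer base point $w$ *close* if $\psi(w)$ and $\tilde\psi(w)$ are within a fixed distance modulo $m$.

Suppose $w$ has $\ell^\infty$ distance $d\ge4$ from a set $E$. Take the largest $j\le\log_2m$ with $4^{j+1}\le d$. The nearest level-$j$ bump equals $1$ at $w$ and vanishes on $E$. Conditioning on all the other variables gives
$$
\mathbb P[w\text{ is close}\mid\text{all points of }E\text{ are close}]\le C2^{-6j}\le C\big((1+d)^{-3}+m^{-6}\big).\tag{19}
$$
The final bound also holds for $d<4$. Its sum over $w$ is at most $C(|E|+\lambda^2)$.

Let $\mathcal R$ be the number of close points. Summing over one point at a time gives $\mathbb E\mathcal R^k\le C^k\prod_{i<k}(i+\lambda^2)$. Thus, for $0\le Cu<1$,
$$
\mathbb Ee^{u\mathcal R}\le(1-Cu)^{-\lambda^2}.\tag{20}
$$
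The bound (19) also gives
$$
\sum_{|w-w'|\le Cm^2}\mathbb P[w\text{ and }w'\text{ are close}]\le CL^2m^{-6}=C\lambda^2.\tag{21}
$$

### C. Proof of Lemma 13

Fix $\gamma\in\mathbb Z^r$. Constants may now depend on $\gamma$.

**A change that preserves the counts.** The numbers $\kappa_v^*=w_vv^{\mathsf T}\Sigma^{-1}\gamma$ solve $\sum_v\kappa_vv=\gamma$. The integer solutions form a translate of a full-rank lattice in the affine space of real solutions. Hence there is a bounded random integer solution with mean $\kappa^*$. Take an independent copy $\kappa^f$ for each face, and set $k_{(f,v)}=x_f\kappa^f_v$.

Since $x$ is a cycle, these entries change the counts on the two directions of an edge by the same amount in each layer. Define $k$ on the edge cells so as to cancel that change. Then $k$ has bounded entries, is supported near the surface, and satisfies
$$
c(k)=0,\qquad h(k)=\gamma.\tag{22}
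$$
By (18), $\mathbb Ek_{(f,v)}=m^{-6}\kappa_v^*$ on horizontal faces. All other means vanish. On an edge cell, the only possible contribution is a multiple of $\sum_v\kappa^*_v|v_i|$, which is zero because $\kappa^*_{-v}=-\kappa^*_v$.

**Adding a surface resembles changing the Poisson means.** Let $u$ be the positive part $k^+$ or the negative part $k^-$, and put $\bar u=\mathbb Eu$. The entries of $\bar u$ are $O(m^{-6})$. Independently of $k$, let $n^0$ have independent Poisson entries with means $a=\bar n-\mathbb Ek^-$. We claim that the law of $n^0+u$ is close in total variation to Poisson$(a+\bar u)$.

Let $\mathsf D$ and $\bar{\mathsf D}$ be the densities of these two laws relative to Poisson$(a)$. Write $\langle u,u'\rangle_a=\sum_\sigma u_\sigma u'_\sigma/a_\sigma$, and let $\tilde u$ be an independent copy of $u$. For a scalar Poisson variable $n$ of mean $a$, the falling factorials satisfy
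$$
\frac{\mathbb E[(n)_i(n)_j]}{a^{i+j}}=\sum_l\binom il\binom jl\frac{l!}{a^l}\le e^{ij/a}.
$$
It follows that $\mathbb E\mathsf D^2\le\mathbb E\exp\langle u,\tilde u\rangle_a$.

The exponent is a sum over base points. Each term is at most $C\lambda^{-2}$ and vanishes unless the point is close. The terms have range of dependence $Cm^2$. By (21), the variance of the sum is $O(\lambda^{-2})$. By (20), $\mathbb E\exp(2\langle u,\tilde u\rangle_a)$ is bounded for large $\lambda$. Its mean $\omega=\langle\bar u,\bar u\rangle_a$ is therefore bounded, and
$$
\mathbb E\mathsf D^2\le e^\omega+o(1).
$$
Direct calculation gives $\mathbb E\bar{\mathsf D}^2=e^\omega$. By Jensen's inequality,
$$
\mathbb E\mathsf D\bar{\mathsf D}=\mathbb E\prod_\sigma(1+\bar u_\sigma/a_\sigma)^{u_\sigma}\ge e^{\omega-o(1)}.
$$
Thus $\mathbb E(\mathsf D-\bar{\mathsf D})^2=o(1)$, which proves the claim.

**The resulting identity.** By the claim, $n^0+k^-$ has nearly the law of $n$, while $n^0+k^+$ is nearly Poisson$(\bar n+\mathbb Ek)$. The log density of this last law relative to that of $n$ is
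$$
\sum_\sigma\frac{\mathbb Ek_\sigma\,(n_\sigma-\bar n_\sigma)}{\bar n_\sigma}-\frac12\sum_\sigma\frac{(\mathbb Ek_\sigma)^2}{\bar n_\sigma}+o_{\mathbb P}(1).
$$
Substituting $\mathbb Ek$ turns the first two terms into
$$
\gamma^{\mathsf T}(s\Sigma)^{-1}h-\tfrac12\gamma^{\mathsf T}(s\Sigma)^{-1}\gamma=\log\frac{\mathsf g(h-\gamma)}{\mathsf g(h)},
$$
where $\mathsf g=\mathsf g_{s\Sigma}$. The density is bounded in $L^2$. So (22) gives, for every bounded Borel set $E$ and uniformly over functions $|\Psi|\le1$,
$$
\mathbb E\big[\Psi(c)\mathbf 1_E(h+\gamma)\big]=\mathbb E\Big[\Psi(c)\mathbf 1_E(h)\frac{\mathsf g(h-\gamma)}{\mathsf g(h)}\Big]+o(1).\tag{23}
$$

For $z\in\theta+\mathbb Z^r$, put $R_c(z)=\mathbb P[h=z\mid c]/\mathsf g(z)$. Take $E$ of diameter less than one, so that it contains at most one such point. Choose $\Psi(c)$ to be the sign of $R_c(z-\gamma)-R_c(z)$ at that point. Then (23) shows that this difference is small.

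Cover a fixed ball by finitely many such sets, and use the finitely many relevant values of $\gamma$. The oscillation of $R_c$ on the ball is then small. Since $\mathbb E|h|^2$ is bounded, the conditional mass outside a large ball is arbitrarily small in expectation. The same is true of the discrete Gaussian law, uniformly in $\theta$. Letting the radius grow proves the lemma. ∎
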